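\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[comma,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vI}{\boldsymbol{I}}
\newcommand{\vJ}{\boldsymbol{J}}
\newcommand{\vP}{\boldsymbol{P}}
\newcommand{\vT}{\boldsymbol{T}}
\newcommand{\vV}{\boldsymbol{V}}
\newcommand{\vX}{\boldsymbol{X}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vSigma}{\boldsymbol{\Sigma}}
\newcommand{\vnull}{\boldsymbol{0}}
\newcommand{\toD}{\stackrel{\mathcal D}{\longrightarrow}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{\Large\bf A Short Proof of the Limit Theorem for Quadratic Forms in
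Repeated Measures Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Hypotheses in repeated measures designs with many time points or many groups
are commonly tested with a standardized quadratic form. Its limit under the
null hypothesis may be normal, a weighted sum of centred $\chi^2_1$ variables,
or a sum of both. The main theorem of Sattler (2019) states that the limits of
the standardized eigenvalues decide which law occurs. We give a short proof of
the whole theorem, including the converse for infinitely many weights. The
method of moments turns the claim into a statement about power sums, and one
elementary inequality proves both directions of that statement. The argument
needs no distinction between types of limits, no central limit theorem for a
remainder, no study of zeros of analytic functions and no selection of
subsequences.
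\end{abstract}

\noindent{\bf Keywords:} Quadratic forms, cumulants, power sums, high
dimensions, repeated measures.

\section{Motivation and Introduction}\label{int}

A repeated measures study often has more time points than subjects, or a large
number of small groups. Tests for such data are usually built on a quadratic
form in the group means. For normal observations, the standardized form is a
weighted sum of centred $\chi^2_1$ variables under the null hypothesis. The
weights $\beta_1\ge\beta_2\ge\dots$ change with the design, so the choice of a
critical value depends on how they determine the limit distribution.

For two groups, \citet{chen2010} obtained a normal limit under a trace
condition. Non-normal limits were treated by \citet{pauly2015} for one group
and by \citet{sattler2018} for several groups. \citet[Theorem~3.1]{sattler2019}
added limits with both a normal and a $\chi^2$ part, and stated that
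convergence of the weights is necessary as well as sufficient for them. This is
the theorem we prove. The original proof has four cases. Three are referred to
\citet{sattler2018}, and the fourth uses Cram\'er's theorem, a subsequence and
the zeros of a negative power of the moment generating function.

The possible limits of Gaussian quadratic forms were already described by
\citet{sevastyanov1961}. \citet{nourdin2012} derive them from the theorems of
Montel and Hurwitz and a result on limits of entire functions. They also give a
cumulant criterion for limits of finite rank. A more elementary route to
sufficiency cuts the sum into a leading part and a remainder and applies a
central limit theorem to the latter, see \citet[Section~3]{bogachev2013} and
\citet[Theorem~2.32]{feng2026}. The same family of laws appears in
\citet[Corollary~1]{wang2022}.

The simplest complete argument we know for an equivalence of this kind is that
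of \citet[Proposition~3.1]{johnston2021}, written for uniform instead of
$\chi^2$ summands. It has three parts. Estimates for an infinite product of
characteristic functions give sufficiency. The zeros of its analytic
continuation show that a limit law determines its weights. Compactness of the
set of weight sequences then yields necessity.

Here we pass to cumulants and replace all three parts by the inequality
\begin{equation}\label{key}
x_m^{k}\ \le\ \sum_{s\ge m}x_s^{k}\ \le\ x_m^{k-2},\qquad m\ge1,\quad k\ge3.
\end{equation}
It holds whenever $x_1\ge x_2\ge\dots\ge0$ and $\sum_s x_s^2\le1$, since the
sum contains the term $x_m^k$ and each of its terms is at most
$x_m^{k-2}x_s^2$. Letting $m\to\infty$ will give sufficiency, and letting
$k\to\infty$ will give necessity.

The ingredients are classical. Comparing the coefficients of linear forms
through cumulants and high power sums goes back to \citet{marcinkiewicz1939}.
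\citet{olshanski1996} use moments to link weak convergence with convergence of
eigenvalues for unitarily invariant random matrices, and power sums of
eigenvalues play a similar role for graph limits \citep{lovasz2012}. The upper
bound in \eqref{key} occurs for $k=4$ in \citet{johnston2021}. Our contribution
is the shortcut of applying both bounds to the weights \emph{before} the limit
is taken. This proves that each weight converges and identifies its limit in
the same line.

Section~\ref{mod} fixes the model, and Section~\ref{stat} states the theorem.
Section~\ref{ex} illustrates its scope, and Section~\ref{con} concludes. The
proof is given in the appendix.

\section{Statistical Model and Hypotheses}\label{mod}

We use the model and notation of \citet{sattler2019}. The data are
$N=\sum_{i=1}^a n_i$ independent vectors
\[
\vX_{i,j}\sim\mathcal N_d(\vmu_i,\vSigma),\qquad j=1,\dots,n_i,\quad
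i=1,\dots,a,
\]
where $i$ labels the group, $j$ labels the subject and $\vSigma$ is positive
definite. With $\vmu=(\vmu_1^\top,\dots,\vmu_a^\top)^\top$, the null hypothesis
is
\[
\mathcal H_0(\vT):\ \vT\vmu=\vnull,\qquad \vT=\vT_W\otimes\vT_S,
\]
for nonzero orthogonal projections $\vT_W$ on $\R^a$ and $\vT_S$ on $\R^d$.
Write $\vJ_d$ for the $d\times d$ matrix of ones and $\vP_d=\vI_d-\vJ_d/d$. The
choices $\vP_a\otimes\frac1d\vJ_d$, $\frac1a\vJ_a\otimes\vP_d$ and
$\vP_a\otimes\vP_d$ express the absence of a group, time and interaction
effect, respectively.

\section{The Test Statistic and its Asymptotics}\label{stat}

All limits are taken along an arbitrary sequence of designs with $N\to\infty$,
in which $a$, $d$, the $n_i$, $\vSigma$ and $\vT$ may vary. With
$n_{\max}=\max_i n_i$, this covers the five frameworks of \citet{sattler2019}:
\begin{gather*}
\text{(I) } a\to\infty,\qquad \text{(II) } a,d\to\infty,\qquad
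\text{(III) } a,n_{\max}\to\infty,\\
\text{(IV) } d,n_{\max}\to\infty,\qquad \text{(V) } a,d,n_{\max}\to\infty.
\end{gather*}
Let $\overline{\vX}\in\R^{ad}$ be the stacked vector of group means, and put
\[
Q_N=N\,\overline{\vX}^\top\vT\,\overline{\vX},\qquad
\widetilde W_N=\frac{Q_N-\E_{\mathcal H_0}(Q_N)}
{\sqrt{\Var_{\mathcal H_0}(Q_N)}},\qquad
\vV_N=\bigoplus_{i=1}^a\frac N{n_i}\vSigma.
\]
Let $\lambda_1\ge\dots\ge\lambda_{ad}\ge0$ be the eigenvalues of $\vT\vV_N\vT$.
The standardized eigenvalues are
$\beta_s=\lambda_s/(\sum_\ell\lambda_\ell^2)^{1/2}$ for $s\le ad$, and we set
$\beta_s=0$ for $s>ad$. Their dependence on $N$ is suppressed. The sequence
$\beta=(\beta_s)_s$ belongs to
\[
\B=\Big\{x=(x_s)_{s\in\N}:\ x_1\ge x_2\ge\dots\ge0,\ \sum_s x_s^2\le1\Big\}.
\]
So does every coordinatewise limit of such sequences, because the ordering and
the bounds $\sum_{s\le m}x_s^2\le1$ pass to the limit.

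Take independent variables $Z\sim\mathcal N(0,1)$ and
$C_1,C_2,\dots\sim\chi_1^2$. For $x\in\B$ define
\[
Y(x)=\sum_{s=1}^\infty x_s\,\frac{C_s-1}{\sqrt2}
+\Big(1-\sum_{s=1}^\infty x_s^2\Big)^{1/2}Z,
\qquad p_k(x)=\sum_{s=1}^\infty x_s^k.
\]
The random series converges in $L^2$, as the variables $(C_s-1)/\sqrt2$ are
orthonormal.

Under $\mathcal H_0(\vT)$, the form $Q_N$ is the squared length of
$\sqrt N\,\vT\overline{\vX}\sim\mathcal N_{ad}(\vnull,\vT\vV_N\vT)$. Passing to
an orthonormal eigenbasis shows that $Q_N$ has the law of
$\sum_s\lambda_sC_s$, with mean $\sum_s\lambda_s$ and variance
$2\sum_s\lambda_s^2$. Since $\sum_s\beta_s^2=1$, we obtain the usual
representation
\begin{equation}\label{rep}
\widetilde W_N\stackrel{\mathcal D}{=}Y(\beta).
\end{equation}

\begin{theorem}\label{main}
Let $b\in\B$. Under $\mathcal H_0(\vT)$, the following are equivalent as
$N\to\infty$:
\begin{itemize}
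\item[(i)] $\widetilde W_N\toD Y(b)$;
\item[(ii)] $p_k(\beta)\to p_k(b)$ for every integer $k\ge3$;
\item[(iii)] $\beta_s\to b_s$ for every $s\in\N$.
\end{itemize}
\end{theorem}

\noindent\textbf{Relation to the original statement.}
If $r=\#\{s:b_s\ne0\}$, then
\[
Y(b)=\sum_{s=1}^r b_s\frac{C_s-1}{\sqrt2}
+\Big(1-\sum_{s=1}^r b_s^2\Big)^{1/2}Z.
\]
Hence (i)$\Leftrightarrow$(iii) is part a) of Theorem~3.1 in
\citet{sattler2019}, for every $r\in\{0,1,\dots,\infty\}$. Part b) is the
implication (iii)$\Rightarrow$(i) for $r=\infty$ and $\sum_s b_s^2=1$, and its
converse is included as well. The model enters only through \eqref{rep}. The
theorem therefore also holds for unequal covariance matrices, with
$\vV_N=\bigoplus_i(N/n_i)\vSigma_i$.

\section{Examples}\label{ex}

Nothing in this section is used in the proof of Theorem~\ref{main}.

\subsection{The two extreme limits}

The choices $b=(0,0,\dots)$ and $b=(1,0,\dots)$ show that $\widetilde W_N$ has
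a standard normal limit exactly when $\beta_1\to0$, and a standardized
$\chi_1^2$ limit exactly when $\beta_1\to1$. In \citet{pauly2015} and
\citet{sattler2018} these cases are recognized through the degrees of freedom
\[
f_P=\frac{\tr^3\big((\vT\vV_N)^2\big)}{\tr^2\big((\vT\vV_N)^3\big)}
=p_3(\beta)^{-2}.
\]
For $m=1$ and $k=3$, inequality \eqref{key} reads
$\beta_1^3\le f_P^{-1/2}\le\beta_1$. It thus also contains their criterion:
$\beta_1\to0$ if and only if $f_P\to\infty$, and $\beta_1\to1$ if and only if
$f_P\to1$.

\subsection{Estimated traces}

Like the theorem it reproves, Theorem~\ref{main} concerns the exactly
standardized form. \citet[Theorem~3.2]{sattler2019} goes on to assert the same
limits for a statistic $W_N$ in which the traces are replaced by estimators
$A_1$ and $A_2$. We do not claim this, since it can fail for bounded group
sizes.

Take $d=1$, $\vSigma=1$, $\vT=\vP_a$ and a fixed common group size $n\ge4$, and
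let $a\to\infty$. Then $\beta_1=(a-1)^{-1/2}\to0$, so $\widetilde W_N$ is
asymptotically standard normal. The estimated statistic is
\[
W_N=A_2^{-1/2}\Big(\widetilde W_N-\sqrt{(a-1)/2}\,(A_1-1)\Big).
\]
Here $A_2$ is an average of $a$ i.i.d.\ variables with mean one, so $A_2\to1$
in probability. The estimator $A_1$ is the pooled sample variance. It is
independent of $\widetilde W_N$, and $a(n-1)A_1\sim\chi^2_{a(n-1)}$. The
subtracted term therefore converges to $\mathcal N(0,1/(n-1))$, and
$W_N\toD\mathcal N(0,n/(n-1))$. This inflation of the variance is familiar from
ANOVA with many treatments \citep{boos1995}.

\section{Conclusion}\label{con}

We have proved the limit theorem for the standardized quadratic form with one
argument for all asymptotic frameworks and all limit laws. Two features keep it
short. First, the normal part of the limit needs no separate treatment. It
affects only the second cumulant, and that cumulant equals one for every
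$Y(x)$. Second, inequality \eqref{key} holds uniformly in the design, so it
recovers the weights from the power sums along the whole sequence. This removes
both the uniqueness lemma and the compactness argument. The only outside
results are textbook facts on moments, none of which involves eigenvalues or
weights.

\section{Appendix}\label{app}

We use the two standard facts that make up the method of moments, see
\citet[Corollary to Theorem~25.12, and Theorems~30.1
and~30.2]{billingsley1995}. Let the real random variables $U_n$ have moments of
all orders.
\begin{itemize}
\item[(M1)] If $U_n\toD U$ and $\sup_n\E(U_n^{k})<\infty$ for every even $k$,
then $U$ has moments of all orders and $\E(U_n^k)\to\E(U^k)$ for every $k$.
\item[(M2)] If $U$ has moments of all orders, $\E(U_n^k)\to\E(U^k)$ for every
$k$, and $\sum_k\E(U^k)t^k/k!$ has a positive radius of convergence, then
$U_n\toD U$.
\end{itemize}
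Recall that the cumulant $\kappa_k$ is homogeneous of degree $k$, additive over
finitely many independent summands, and a polynomial in the first $k$ moments.
Conversely, the $k$-th moment is a polynomial in $\kappa_1,\dots,\kappa_k$ with
nonnegative coefficients. The cumulants of $Z$ vanish for $k\ge3$. The variable
$\xi=(C_1-1)/\sqrt2$ has cumulants $c_1=0$ and $c_k=2^{k/2-1}(k-1)!>0$ for
$k\ge2$, and its moment generating function is finite near zero.

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{(i)$\Leftrightarrow$(ii).}
If $x\in\B$ has finitely many nonzero entries, then by additivity the cumulants
of $Y(x)$ are
\begin{equation}\label{cum}
\kappa_1=0,\qquad\kappa_2=1,\qquad\kappa_k=c_k\,p_k(x)\quad(k\ge3).
\end{equation}
As $0\le p_k(x)\le1$, each $\kappa_k$ lies in $[0,c_k]$. Therefore
\begin{equation}\label{mom}
0\le\E\big(Y(x)^k\big)\le\E(\xi^k)\qquad\text{for all }k\in\N.
\end{equation}
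Both formulas extend to every $x\in\B$ by (M1), because
$Y(x_1,\dots,x_n,0,\dots)\to Y(x)$ in $L^2$.

The bound \eqref{mom} supplies the side conditions of (M1) and (M2). By
\eqref{rep}, statement (i) thus holds if and only if all moments of $Y(\beta)$
converge to those of $Y(b)$. This is equivalent to convergence of all
cumulants, which by \eqref{cum} is (ii).

\medskip\noindent
\emph{(iii)$\Rightarrow$(ii).}
Fix $k\ge3$ and $m\in\N$. The first $m-1$ terms of $p_k(\beta)$ converge to
those of $p_k(b)$. By \eqref{key}, the remaining sums lie in
$[0,\beta_m^{k-2}]$ and $[0,b_m^{k-2}]$, respectively. Since $\beta_m\to b_m$,
\[
\limsup_{N\to\infty}\,|p_k(\beta)-p_k(b)|\le b_m^{k-2}.
\]
The right side tends to zero as $m\to\infty$.

\medskip\noindent
\emph{(ii)$\Rightarrow$(iii).}
We argue by induction on $m$. Suppose that $\beta_s\to b_s$ for all $s<m$,
which is no condition when $m=1$. Subtracting these terms from (ii) gives
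$\sum_{s\ge m}\beta_s^k\to\sum_{s\ge m}b_s^k$ for every $k\ge3$. Applying
\eqref{key} to $\beta$ and to $b$, we get
\[
\limsup_{N\to\infty}\beta_m^k\le\sum_{s\ge m}b_s^k\le b_m^{k-2},
\qquad
\liminf_{N\to\infty}\beta_m^{k-2}\ge\sum_{s\ge m}b_s^k\ge b_m^{k}.
\]
In other words,
\[
b_m^{k/(k-2)}\le\liminf_{N\to\infty}\beta_m
\le\limsup_{N\to\infty}\beta_m\le b_m^{(k-2)/k}.
\]
Letting $k\to\infty$ yields $\beta_m\to b_m$.
\end{proof}

\begin{remark}
Necessity of (iii) uses only (M1), that is, uniform integrability. For
sufficiency, L\'evy's continuity theorem can take the place of (M2). Write
\[
\E(e^{\mathrm iu\xi})=e^{-\mathrm iu/\sqrt2}(1-\mathrm i\sqrt2u)^{-1/2}
=e^{-u^2/2+h(u)},\qquad
h(u)=\int_0^u\frac{-\mathrm i\sqrt2\,v^2}{1-\mathrm i\sqrt2\,v}\,dv.
\]
Then $\E(e^{\mathrm itY(x)})=\exp\big(-t^2/2+\sum_sh(x_st)\big)$ for $x\in\B$.
We have $|h'(u)|\le\sqrt2u^2$, and the exponential function is $1$-Lipschitz on
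the closed left half-plane. Hence
\[
\big|\E(e^{\mathrm itY(\beta)})-\E(e^{\mathrm itY(b)})\big|
\le\frac{\sqrt2}{3}\,|t|^3\sum_s|\beta_s^3-b_s^3|,\qquad t\in\R.
\]
Under (iii), the last sum has upper limit at most $2b_m$ for every $m$, by
\eqref{key}. It therefore tends to zero.
\end{remark}

\end{document}
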